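# The Fisher Influence Function Predicts Retraining of Bayesian Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Fisher-based influence functions need a strongly convex loss, smooth features and small training residuals. A deep ReLU network with noisy labels has none of these. We prove that the method is nevertheless asymptotically exact for such networks in the Bayesian teacher–student setting. The network has any fixed depth, growing width and $p$ weights, all of which are learned. Fix $\alpha>0$. For almost all sample sizes $n\in[p,p^{1+\alpha}]$ on the logarithmic scale, the Fisher influence at a single posterior draw predicts exact leave-one-out retraining with vanishing relative error. The same holds for deleting random groups of up to $n/2$ points. The same scores also predict half-sample retraining of every learning algorithm whose test loss is close enough to optimal. The proof is information-theoretic and uses no Hessian.

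## 1 Introduction

Influence functions estimate how a model would change if it were retrained without some of its data [2]. For neural networks, the Hessian in the classical formula is usually replaced by the Fisher information matrix (FIM). Lev and Wilson [1] justified this replacement for strongly convex losses and smooth features, up to an error that grows with the training residuals. In their experiments the method stays useful for non-convex networks with non-zero residuals, where their bound does not apply. Other experiments suggest that influence functions in deep networks may not track retraining at all [3, 4].

This paper asks whether Fisher influence provably predicts actual retraining of a deep network. A perturbation argument is hard to carry out, because the network is neither smooth nor identifiable and its dimension is almost the sample size. We argue from the learning curve instead. Any accurate learner must respond to its data along the Fisher influence, and this response already uses almost all the information that the data carry about the weights. Almost none is left for any other response.

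Our contributions are the following.

- **Asymptotic exactness for deep networks.** Fisher influence matches exact retraining of a Bayesian deep ReLU network at almost all sample sizes, starting from $p\,\mathrm{polylog}\,p$ (Theorem 1). We assume nothing about the loss landscape, the posterior or the spectrum of the FIM.
- **Guarantees for arbitrary algorithms.** For any learner, the error of the Fisher scores is bounded in terms of its test loss alone (Theorem 2). A weaker conclusion holds for learners that are only rate-optimal up to logarithms, including empirical risk minimization (ERM) with weight decay.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. A function of the input written without an argument is evaluated at a fresh test input $x$. The expectation $\mathbb E$ averages over all randomness, $\mathbb E_x$ averages over $x$ only, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. We set $\Lambda=\log p$ and $\varepsilon=\Lambda^{-4}$. Constants $c,C>0$ depend only on the depth and may change between occurrences. The width $m$ is sufficiently large, and limits are as $m\to\infty$.

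## 2 Problem Statement

Fix a depth $L\ge1$. The weights $\theta=(W^1,\dots,W^L,a)$, with $W^l\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$, have dimension $p=Lm^2+m$. The network is

$$h^0=x,\qquad u^l=\sqrt{2/m}\,W^lh^{l-1},\qquad h^l=(u^l)_+,\qquad f_\theta(x)=a^\top h^L/\sqrt m .$$

Put $\mu_\theta=(1+e^{-f_\theta})^{-1}$ and $v_\theta=\mu_\theta(1-\mu_\theta)$.

A teacher $\theta\sim N(0,I_p)$ generates the dataset $\mathcal D=(z_1,\dots,z_n)$. Given $\theta$, the pairs $z_i=(x_i,y_i)$ are independent, with $x_i\sim N(0,I_m)$ and $y_i\sim\mathrm{Bernoulli}(\mu_\theta(x_i))$. The loss $\ell$ is the cross-entropy, and the score is

$$g_\theta(z)=-\nabla_\theta\ell(z,\theta)=(y-\mu_\theta(x))\nabla f_\theta(x).$$

All gradients are with respect to $\theta$ and exist almost everywhere.

The posterior is proportional to $\exp(-\sum_i\ell(z_i,\theta)-\|\theta\|^2/2)$. The *Bayesian network* is the predictor $\bar\mu_{\mathcal D}(x)=\mathbb E[\mu_\theta(x)\mid\mathcal D]$.

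More generally, a *learner* $q$ is any measurable map from a dataset and an independent seed to a function $q_{\mathcal D}:\mathbb R^m\to[0,1]$. Its excess test loss is

$$\mathrm{Risk}_n(q)=\mathbb E\,\mathrm{KL}(\mu_\theta\,\|\,q_{\mathcal D}),$$

where KL is the divergence between Bernoulli laws.

### 2.1 Inference Objective

Let $S\subset[n]$ be a uniformly random set of $k$ retained indices. The quantity to be predicted is the effect of retraining from scratch,

$$\Delta=q_{\mathcal D_S}-q_{\mathcal D}.$$

The two runs may use the same seed or independent seeds. The case $k=n-1$ is leave-one-out attribution, and $k=n/2$ is a standard setting for datamodels [5].

## 3 The Fisher Influence Function at a Posterior Draw

Let $\hat\theta$ be one draw from the posterior given $\mathcal D$, made with fresh randomness. The approximate FIM of [1] and its population version are

$$F(\mathcal D,\theta)=\frac1n\sum_{i=1}^n v_\theta(x_i)\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top,\qquad F_\theta=\mathbb E_x\big[v_\theta\nabla f_\theta\nabla f_\theta^\top\big].$$

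For data weights $w\in\mathbb R^n$ and damping $\lambda>0$, the linearized Fisher influence on the prediction is

$$\mathrm{IF}(w)=\nabla\mu_{\hat\theta}^\top\big(F(\mathcal D,\hat\theta)+\lambda I\big)^{-1}\frac1n\sum_{i=1}^n(w_i-1)\,g_{\hat\theta}(z_i).\tag{1}$$

It needs one network and first derivatives only. We encode $S$ by $w=\frac nk\mathbf 1_S$, which preserves the total weight, and measure the relative error

$$\mathrm{Err}_{k,n}(q)=\frac{\mathbb E(\Delta-\mathrm{IF})^2}{\mathbb E\,\mathrm{IF}^2}.$$

## 4 Theoretical Analysis

### 4.1 Related work

Guarantees for finite deletions are known for smooth problems with an invertible Hessian [6], and for convex models of growing dimension [7, 8, 9]. Cui [9] lists neural networks as an open direction. Wide two-layer networks have been treated in the kernel regime [10].

Three works are closest to our setting. Mlodozeniec et al. [11] obtain Hessian influence from infinitesimal reweighting of a Boltzmann distribution at vanishing temperature, assuming smoothness and a gap in the Hessian spectrum. Giordano and Broderick [12] and Kreer et al. [13] express Bayesian influence as a posterior covariance, which reduces to the classical formula in non-singular models. To our knowledge, no earlier result establishes the accuracy of an influence formula for deep networks of growing width outside the kernel regime.

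Several of our tools have classical origins.

- In regular models of fixed dimension, Hájek [14] showed that locally minimax estimators are asymptotically linear in the score. Lemma 1 is a quantitative analogue for a singular model in high dimension. Its proof uses van Trees' integration by parts [15], and a similar identity underlies score attacks [16].
- Lemma 2 is an information bound of the type found in [17, 18].
- Exchanging the teacher with a posterior draw is the Nishimori identity; see [19].
- Proposition 1 uses a symmetry of Hanin and Nica [20], and the idea of isolating neurons by their kinks [21]. Related spectral results [22, 23] give moments of the FIM, or treat the tangent kernel with fewer samples than weights.

### 4.2 The Accuracy of Fisher Influence

The two theorems use the architecture only through the following proposition.

**Proposition 1.** Let $U,\zeta\sim N(0,I_p)$ be independent, and let $\theta=\sqrt{1-\tau^2}\,U+\tau\zeta$ with $0<\tau\le1$.

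1. $\mathbb E\|\nabla f_\theta\|^{16}\le C$, $\ \mathbb P(\|\nabla f_\theta\|>C)\le e^{-cm}$, and $\mathbb P(|f_\theta|>t)\le2e^{-ct^2}+e^{-cm}$ for $t\ge0$.
2. $\mathbb E(f_\theta-f_U)^2\le C\tau^2$. If $\tau\ge1/p$, then $\mathbb E\|\nabla f_\theta-\nabla f_U\|^2\le C\tau^{1/4}$.
3. There is $A=A(L)$ such that $\lambda=\Lambda^{-A}/p$ satisfies $\mathbb E\operatorname{tr}\lambda(F_\theta+\lambda I)^{-1}\le\varepsilon p$.

Part 3 says that almost all $p$ eigenvalues of the FIM exceed the damping. The proof is in Apps. A and B.

From now on we fix this $\lambda$ and put

$$\delta=p\lambda,\qquad n_0=\lceil p(\varepsilon\delta)^{-66}\rceil=p\,\mathrm{polylog}\,p,\qquad R_\theta=(F_\theta+\lambda I)^{-1}.$$

We write $v=v_\theta$ and define, at the teacher,

$$s_i=\nabla f_\theta^\top R_\theta\,g_\theta(z_i),\qquad \bar s_n=\frac1n\sum_{i\le n}s_i,\qquad \kappa=\mathbb E(vs_1)^2,\qquad\omega=p/\kappa .$$

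**Lemma 1.** We have $4\le\omega\le\Lambda^{o(1)}$. For every learner and every $n\ge n_0$, the error $e=q_{\mathcal D}-\mu_\theta$ satisfies

$$\Big|\mathbb E[e\,v\bar s_n]-\frac\kappa n\Big|\le C\varepsilon\Big(\frac pn+\|e\|_2\sqrt{\frac pn}\Big),\tag{2}$$

$$\frac12\,\mathbb E(e-v\bar s_n)^2\le\mathrm{Risk}_n(q)-\frac p{2n}+C\varepsilon\frac pn.\tag{3}$$

Thus no learner does appreciably better than $p/2n$. Any departure from the Fisher response $v\bar s_n$ costs additional test loss. The proof is in App. C.

**Lemma 2.** For $N\ge p$, we have $\sum_{n=0}^{N-1}\mathrm{Risk}_n(\bar\mu)\le\frac p2\log\frac Np+Cp$.

The proof is in App. D. The two lemmas have the same leading constant, which gives our main result.

**Theorem 1.** For $1/\log p\le t\le1$, let $B_t$ be the set of integers $n\in[p,p^{\log p}]$ such that

$$\max_{n/2\le k<n}\mathrm{Err}_{k,n}(\bar\mu)>t .$$

Then

$$\sum_{n\in B_t}\frac1n\le\frac{C\omega\log\log p}{t}\le\frac{(\log p)^{o(1)}}{t}.$$

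For comparison, the sum of $1/n$ over $[p,p^{1+\alpha}]$ is asymptotic to $\alpha\log p$.

*Proof sketch.* Bayesian predictions form a martingale, so $\mathbb E\Delta^2$ is a decrement of the mean squared learning curve. By (2), the squared error of Fisher influence is this decrement minus about $\kappa(1/k-1/n)$. Inequality (3) and Lemma 2 bound a weighted sum of these differences. The full proof is in App. E. ∎

For a general learner, define its inefficiency by $\gamma_n=\frac{2n}p\mathrm{Risk}_n(q)-1$.

**Theorem 2.** Let $q$ be any learner and let $n_0\le k<n$.

(a) We have
$$\mathrm{Err}_{k,n}(q)\le C\omega\,\frac n{n-k}\,\big(\gamma_k+\gamma_n+\Lambda^{-3}\big).$$

(b) Suppose $k\le n/2$. Suppose also that $\mathbb E(q-\mu_\theta)^2\le Bp/j$ at the sample sizes $j=k$ and $j=n$, where $1\le B\le\Lambda^2$. Then
$$\mathbb E[\Delta\cdot\mathrm{IF}]=(1+o(1))\,\mathbb E\,\mathrm{IF}^2,\qquad\frac{\mathbb E[\Delta\cdot\mathrm{IF}]}{\|\Delta\|_2\|\mathrm{IF}\|_2}\ge\frac{1-o(1)}{\sqrt{8\omega B}}.$$

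By (a), half-sample retraining is predicted with vanishing error whenever the inefficiency is at most a fixed negative power of $\log p$. The learner need not be continuous, minimize an objective, or output a neural network. By (b), a much less efficient learner still responds with the Fisher influence plus an asymptotically uncorrelated remainder. The proof is in App. E, and the next two consequences are proved in App. F.

**Corollary 1 (Data Attribution).** Fix $\alpha>0$ and draw $n$ from $[p,p^{1+\alpha}]$ with probability proportional to $1/n$. Let

$$\mathrm{IF}_i=\tfrac1n\nabla\mu_{\hat\theta}^\top\big(F(\mathcal D,\hat\theta)+\lambda I\big)^{-1}\nabla\ell(z_i,\hat\theta).$$

With probability $1-o(1)$ over $n$, each $i\le n$ satisfies

$$\mathbb E\big(\bar\mu_{\mathcal D\setminus z_i}-\bar\mu_{\mathcal D}-\mathrm{IF}_i\big)^2\le(\log p)^{-0.9}\,\mathbb E\,\mathrm{IF}_i^2 .$$

**Corollary 2 (ERM).** Suppose a learner returns any network that minimizes $\sum_i\ell(z_i,\cdot)+\|\cdot\|^2/2$ to within $p\log p$. Fix $K$. For every $2n_0\le n\le p^K$ and $k=\lfloor n/2\rfloor$, the conclusions of Theorem 2(b) hold, with correlation at least $(\log p)^{-1/2-o(1)}$.

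**Remark 1 (Scope).** The errors are averaged over the teacher, the data, the deleted set and the test input. The scores are always evaluated at a posterior draw, including in Theorem 2. We do not claim that this draw can be produced in polynomial time.

## 5 Concluding Remarks

In this setting, Fisher influence is accurate without convexity, smoothness or small residuals. Its accuracy follows from the statistical efficiency of the learner, which is also why the same scores describe different algorithms.

We have not removed the exceptional sample sizes in Theorem 1. Misspecified data, adversarial deletions and the range $n<p$ also remain open.

## A Useful Facts and Proof of Proposition 1, Parts 1 and 2

Let $D^l=\operatorname{diag}\mathbf 1\{u^l>0\}$, $b^L=a$, and $b^l=\sqrt{2/m}\,(W^{l+1})^\top D^{l+1}b^{l+1}$. Backpropagation gives

$$\nabla_af=\frac{h^L}{\sqrt m},\qquad\nabla_{W^l}f=\frac{\sqrt2}m\,\Gamma^l,\qquad\Gamma^l_{ji}=\mathbf 1\{u^l_j>0\}\,b^l_j\,h^{l-1}_i.\tag{4}$$

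The *normalized norms* $\|W^l\|/\sqrt m$, $\|a\|/\sqrt m$ and $\|x\|/\sqrt m$ have bounded moments of every order. They are all at most 3 outside probability $e^{-cm}$. Call the weights *tame* if their normalized norms are at most 3. For tame weights, each $h^l$ is $C$-Lipschitz in $x$.

**Fact 1.** Let $x,x'$ be independent inputs. Outside probability $e^{-cm}$, the Gram matrix of $h^l(x)/\sqrt m$ and $h^l(x')/\sqrt m$ has eigenvalues in $[c,C]$. This remains true after deleting two prescribed coordinates.

*Proof.* Given the previous layer, the entries are averages of i.i.d. sub-exponential variables. Apply Bernstein's inequality layer by layer. The matrix stays within any fixed distance of the matrix with unit diagonal and off-diagonal entry $c_l$. Here $c_0=0$ and $c_{l+1}=2\mathbb E[\xi_+\xi'_+]$, for standard normals $\xi,\xi'$ of correlation $c_l$. By induction, $0\le c_l<1$. ∎

**Fact 2.** We have $\mathbb E(b^l_j)^4\le C$. Given $x,W^1,\dots,W^l$ with $h^l\ne0$, the probability that $|b^l_j|<\eta$ is at most $C\eta+e^{-cm}$.

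*Proof* (following [20]). Condition as stated. Fix non-zero masks $D^{l+1},\dots,D^L$ and run the linear network that uses them. Flipping the signs of all weights entering and leaving one neuron above layer $l$ preserves the law of the weights. It also preserves this network's $b^l$, and it changes only that neuron's preactivation, by a sign. Hence the sign pattern of the preactivations is uniform and independent of $b^l$.

The true gates equal the masks exactly when this pattern matches them. So $b^l$ has the law it would have with independent fair masks; a zero mask gives $b^l=0$ in both models.

Therefore $b^l_j$ is distributed as $\varrho\xi$, with $\xi$ standard normal and independent of $\varrho$. Here $\varrho^2$ is a product of $L-l$ independent copies of $\frac2m\sum_i\epsilon_i\xi_i^2$, with fair bits $\epsilon_i$ and standard normals $\xi_i$. Both claims follow, since $h^l=0$ gives $b^l=0$ when $l<L$. ∎

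**Part 1.** By (4), $\|\nabla f\|$ is bounded by a polynomial in the normalized norms. Given $h^L$, the output is $N(0,\|h^L\|^2/m)$. This proves part 1. Since $v\ge e^{-|f|}/4$, we also get

$$\mathbb E\big[\mathbf 1\{v<\eta\}\|\nabla f\|^2\big]\le C\sqrt\eta\qquad(\eta\ge1/p).\tag{5}$$

**Part 2.** The Hermite expansion in $\theta$ gives

$$\mathbb E(f_\theta-f_U)^2\le2\big(1-\sqrt{1-\tau^2}\big)\,\mathbb E\|\nabla f\|^2\le C\tau^2 .$$

Mark quantities computed at $U$ with a tilde. The forward recursion bounds $\|u^l-\tilde u^l\|$ by $\tau\sqrt m$ times a polynomial in the normalized norms of $U,\zeta,x$. By symmetry in $j$, we get $\mathbb E(u^l_j-\tilde u^l_j)^2\le C\tau^2$.

A gate differs only if $|u^l_j|\le\sqrt\tau$ or $|u^l_j-\tilde u^l_j|>\sqrt\tau$. By Fact 1 and Chebyshev's inequality, this has probability at most $C\sqrt\tau$. Fact 2 then gives $\mathbb E\|(D^l-\tilde D^l)b^l\|^2\le Cm\tau^{1/4}$.

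When all normalized norms are at most 3,

$$\|D^lb^l-\tilde D^l\tilde b^l\|\le\|(D^l-\tilde D^l)b^l\|+C\tau\sqrt m+C\|D^{l+1}b^{l+1}-\tilde D^{l+1}\tilde b^{l+1}\|,$$

where the last term is absent for $l=L$. Backward induction and (4) give the claim. The complementary event contributes at most $e^{-cm}$. ∎

## B Proof of Proposition 1, Part 3

Across the surface $u^l_j=0$, the gradient features of neuron $(l,j)$ jump. Those of the other neurons in layers $l,\dots,L$ do not. We build test functions that detect only this jump, and obtain a triangular system.

Put $\beta=\varepsilon^2$. A quantity is *negligible* if it is $O(m^{-d})$ for every fixed $d$.

### B.1 Test functions

Let $Q=\lceil\Lambda^2\rceil$, and let $P_i$ be the Legendre polynomials shifted to $[0,1]$. For $d=0,1$, set

$$K_d=\sum_{i\le Q}(2i+1)P_i^{(d)}(0)\,P_i .$$

Then $|K_d|\le CQ^4$ on $[0,1]$, and $\int_0^1K_d(t)\,t^{d'}dt=\mathbf 1\{d=d'\}$ for $d'\le Q$. Define the following functions on $[-1,1]$, and extend them by zero:

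$$\phi_0(t)=\operatorname{sgn}(t)K_0(|t|),\qquad\phi_1(t)=K_1(|t|),\qquad\psi(t)=2^Q\,\mathbf 1\{0<t\le2^{-Q}\}.$$

For a function $\varphi$ supported in $[-1,1]$, let

$$\nu(\varphi)=\sum_{d,d'\ge0}2^{-d-d'}\Big|\int\varphi(t)\,t_+^d\,t^{d'}dt\Big|,$$

with the convention $t_+^0\equiv1$. Let $\nu_0(\varphi)$ be the part of this sum with $d=0$. The following are negligible:

$$\nu(\phi_0),\quad\nu(\phi_0t_+),\quad\nu(\phi_0\mathbf 1_{t>0}-\psi),\quad\nu_0(\phi_1),\quad\nu_0(\phi_1t_+-\psi).\tag{6}$$

Indeed, each integral with $d+d'<Q$ is at most $2^{-Q}$ in absolute value, and the remaining terms sum to at most $CQ^52^{-Q}$.

**Lemma 3.** Fix $l$ and $j\ne j'$. Remove row $j$ of $W^l$, and remove all columns of $W^{l+1}$ except $j$ and $j'$. Let $\mathcal W$ denote the weights that remain. Let $Z(x)$ be a function of $(x,\mathcal W,u^{l+1}(x))$, bounded by a fixed polynomial in $m$ and the norms of its arguments. For $l=L$, omit $W^{l+1}$ and $u^{l+1}$.

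Suppose $\varphi$ is supported in $[-1,1]$, $|\varphi|\le e^{C\Lambda^2}$, and $\nu(\varphi)$ is negligible. Then $\mathbb E\big(\mathbb E_x[\varphi(u^l_j)Z]\big)^2$ is negligible. If $Z$ does not depend on $u^{l+1}$, it suffices that $\nu_0(\varphi)$ is negligible.

*Proof.* The quantity equals $\mathbb E[\varphi(t_1)\varphi(t_2)Z(x)Z(x')]$, where $x,x'$ are independent and $t=(u^l_j(x),u^l_j(x'))$. Condition on $(x,x',\mathcal W)$, and put $\mathbf c=\sqrt{2/m}\,W^{l+1}_{\cdot j}$.

Outside an event of probability $e^{-cm}$ that is determined by the conditioning, the following hold:

- Fact 1 applies to $h^{l-1}$, and to $h^l$ without its coordinates $j,j'$.
- $\|\mathbf c\|\le2$.
- The conditioned variables have norm at most $Cm$.

The excluded event contributes a negligible amount, by Cauchy–Schwarz.

Now $t$ is a centered Gaussian with a well-conditioned covariance. Its density $\rho$ is entire, and is bounded by $C$ on the complex polydisc of radius 2.

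The $m\times2$ matrix $(u^{l+1}(x),u^{l+1}(x'))$ equals $Y+\mathbf c\,t_+^\top$. Here $Y$ is independent of $t$ and has independent Gaussian rows with a common covariance $\Sigma$, where $cI\preceq\Sigma\preceq CI$. Write $Z(x)Z(x')=H(Y+\mathbf c\,t_+^\top)$. For $r\in\mathbb R^2$, a Gaussian change of measure gives

$$\bar H(r):=\mathbb E_YH(Y+\mathbf cr^\top)=\mathbb E_Y\Big[H(Y)\exp\Big(\mathbf c^\top(Y-\mathbb E_YY)\Sigma^{-1}r-\tfrac12\|\mathbf c\|^2r^\top\Sigma^{-1}r\Big)\Big].$$

The right side is entire in $r$. By Cauchy–Schwarz, it is bounded by $m^C$ on the polydisc of radius 2.

By Cauchy's estimate, every Taylor coefficient of $\rho(t)\bar H(r)$ of total degree $d$ is at most $m^C2^{-d}$. Substitute $r=t_+$ and integrate term by term against $\varphi(t_1)\varphi(t_2)$. The result is at most $m^C\nu(\varphi)^2$ in absolute value. If $Z$ does not depend on $u^{l+1}$, then $\bar H$ is constant and the bound is $m^C\nu_0(\varphi)^2$. ∎

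Define

$$\pi^l_j=\mathbb E_x\psi(u^l_j),\qquad B^l_j=\mathbb E_x\big[\psi(u^l_j)\,|b^l_j|\,h^{l-1}(h^{l-1})^\top\big],\qquad\Phi^l_{ji}=\phi_0(u^l_j)\operatorname{sgn}(b^l_j)\,h^{l-1}_i .$$

Let $B^l$ be block diagonal with blocks $B^l_j$, and regard $\Phi^l,\Gamma^l$ as vectors in $\mathbb R^{m^2}$. Outside an event of negligible probability,

$$\mathbb E_x[\phi_1(u^l)(h^l)^\top]\approx\operatorname{diag}(\pi^l),\qquad\mathbb E_x[\Phi^l(\Gamma^l)^\top]\approx B^l,\qquad\mathbb E_x[\Phi^l(\Gamma^{l'})^\top]\approx0\quad(l'>l),\tag{7}$$

with errors at most $1/m$ in operator norm.

To see this, apply Lemma 3 and (6) to each entry, and then use Markov's inequality. Note that $b^l_j$ and $b^l_{j'}$ are functions of $(\mathcal W,u^{l+1})$. The test functions are as follows.

- In the first matrix, take $\varphi=\phi_1t_+-\psi$ on the diagonal and $\varphi=\phi_1$ elsewhere.
- In the second, take $\varphi=\phi_0\mathbf 1_{t>0}-\psi$ in the diagonal blocks and $\varphi=\phi_0$ elsewhere.
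- In the third, take $\varphi=\phi_0t_+$ for the entries of $\Gamma^{l+1}$ that carry the factor $h^l_j$, and $\varphi=\phi_0$ for all others.

### B.2 Most neurons have enough mass at their kink

We claim that

$$\mathbb P(\pi^l_j<\eta)\le C\eta^c+Cm^{-1/4}\eta^{-2}.\tag{8}$$

Condition on tame weights below layer $l$, and put

$$h=h^{l-1},\qquad\bar h=\mathbb E_xh,\qquad\sigma_0^2=\tfrac2m\|\bar h\|^2,\qquad\sigma^2=\tfrac2m\mathbb E_x\|h-\bar h\|^2 .$$

Both $\sigma_0$ and $\sigma$ are at most $C$. Also $\sigma^2=\frac1m\mathbb E_{x,x'}\|h(x)-h(x')\|^2$, so Fact 1 gives $\sigma\ge c$ outside probability $e^{-cm}$.

By Gaussian concentration for Lipschitz functions, the Gram matrix of $\sqrt{2/m}\,(\bar h,\ h(x)-\bar h,\ h(x')-\bar h)$ is within $m^{-1/4}$ of $\operatorname{diag}(\sigma_0^2,\sigma^2,\sigma^2)$. The exceptional pairs $(x,x')$ have probability at most $e^{-c\sqrt m}$.

Let $\bar u=\sqrt{2/m}\,W^l_{j\cdot}\bar h$ and $\tilde\pi=\mathbb E_\xi\psi(\bar u+\sigma\xi)$, where $\xi,\xi'$ denote independent standard normals. Expanding $\mathbb E(\pi^l_j-\tilde\pi)^2$ gives the expectations of $\psi\otimes\psi$ at the three pairs

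$$(u^l_j(x),\,u^l_j(x')),\qquad(u^l_j(x),\,\bar u+\sigma\xi'),\qquad(\bar u+\sigma\xi,\,\bar u+\sigma\xi'),$$

with coefficients $1,-2,1$.

Given non-exceptional $(x,x')$, these pairs are centered Gaussians. Their covariances are within $Cm^{-1/4}$ of one well-conditioned matrix, so their densities differ uniformly by at most $Cm^{-1/4}$. Since $\psi$ is a probability density bounded by $2^Q$, we obtain $\mathbb E(\pi^l_j-\tilde\pi)^2\le Cm^{-1/4}$. Finally, $\tilde\pi\ge ce^{-C\bar u^2}$ and $\bar u\sim N(0,\sigma_0^2)$. This proves (8).

Call neuron $(l,j)$ *good* if

$$\mathbb E_x\big[\psi(u^l_j)\mathbf 1\{|b^l_j|\ge\eta^2\}\big]\ge\eta/2 .$$

Facts 1 and 2 give $\mathbb E[\psi(u^l_j)\mathbf 1\{|b^l_j|<\eta^2\}]\le C\eta^2$. Take $\eta$ to be a large enough power of $1/\Lambda$. By (8) and Markov's inequality, each neuron is then bad with probability at most $\beta^2$.

Hence, with probability at least $1-C\beta$, the weights are tame, (7) holds, and each layer has at most $\beta m$ bad neurons. We fix such weights.

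### B.3 The diagonal blocks

We use the following observation. If a vector $X(x)$ satisfies $\mathbb E_x\|X\|^2\le Kd$, then at most $\beta d$ eigenvalues of $\mathbb E_xXX^\top$ exceed $K/\beta$. Let $\Pi_X$ project onto the remaining eigenvectors. For every vector $\alpha$ and scalar function $Y$,

$$\mathbb E_x(\alpha^\top\Pi_XX)^2\le\frac K\beta\|\alpha\|^2,\qquad\|\Pi_X\mathbb E_x[XY]\|^2\le\frac K\beta\,\mathbb E_xY^2.\tag{9}$$

Take $X=\phi_1(u^l)$, $d=m$ and $K=\Lambda^C$. Consider the vectors $\alpha$ that are supported on good neurons and have $\operatorname{diag}(\pi^l)\alpha$ in the range of $\Pi_X$. They form a subspace of codimension at most $2\beta m$. On it, (7) and (9) give

$$\tfrac\eta2\|\alpha\|\le\Lambda^C\big(\mathbb E_x(\alpha^\top h^l)^2\big)^{1/2}+\|\alpha\|/m .$$

So $\mathbb E_xh^l(h^l)^\top$ has at most $2\beta m$ eigenvalues below $\Lambda^{-C}$. This also holds for $l=0$, where the matrix is the identity.

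Now let $(l,j)$ be good, and let $\Pi$ project onto the bottom $\lceil3\beta m\rceil$ eigenvectors of $B^l_j$. By the previous paragraph, $\mathbb E_x\|\Pi h^{l-1}\|^2\ge m\Lambda^{-C}$.

The function $\|\Pi h^{l-1}(x)\|$ is $C$-Lipschitz. Hence its square is at least a quarter of its mean square, outside a set of inputs of probability $e^{-\sqrt m}$. Therefore

$$\operatorname{tr}(\Pi B^l_j)\ge\eta^2\,m\Lambda^{-C}\big(\eta/2-2^Qe^{-\sqrt m}\big)\ge m\Lambda^{-C}.$$

It follows that $B^l_j$ has at most $3\beta m$ eigenvalues below $\Lambda^{-C}$. Counting the bad neurons as well, $B^l$ has at most $4\beta m^2$ such eigenvalues.

### B.4 The triangular system

Both $\Gamma^l$ and $\Phi^l$ satisfy (9) with $d=m^2$ and $K=\Lambda^C$. Let $V_l$ consist of the vectors $\alpha_l$ such that:

- $\alpha_l$ is orthogonal to the eigenvectors of $B^l$ with eigenvalue below $\Lambda^{-C}$;
- $\alpha_l$ lies in the range of $\Pi_{\Gamma^l}$;
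- $B^l\alpha_l$ lies in the range of $\Pi_{\Phi^l}$.

The codimension of $V_l$ is at most $6\beta m^2$.

For $\alpha\in\bigoplus_lV_l$, put $Y=\sum_l\alpha_l^\top\Gamma^l$. By (7),

$$B^l\alpha_l=\Pi_{\Phi^l}\,\mathbb E_x\Big[\Phi^l\Big(Y-\sum_{l'<l}\alpha_{l'}^\top\Gamma^{l'}\Big)\Big]+O(\|\alpha\|/m).$$

Then (9) gives

$$\|\alpha_l\|\le\Lambda^C\Big((\mathbb E_xY^2)^{1/2}+\sum_{l'<l}\|\alpha_{l'}\|+\|\alpha\|/m\Big).$$

Induction on $l$ yields $\|\alpha\|^2\le\Lambda^C\,\mathbb E_xY^2$. By (4), the quadratic form of $F^0=\mathbb E_x\nabla f\nabla f^\top$ is therefore at least $\Lambda^{-C_0}/p$ on a subspace of codimension at most $C\beta p$, for some $C_0=C_0(L)$.

It remains to restore the weight $v$. We have $F_\theta\succeq\eta'(F^0-F^1)$, where $F^1=\mathbb E_x[\mathbf 1\{v<\eta'\}\nabla f\nabla f^\top]$. Take $\eta'$ to be a large enough power of $1/\Lambda$. By (5), $\operatorname{tr}F^1\le\beta\Lambda^{-C_0}/2$ with probability at least $1-\beta$. In that case at most $\beta p$ eigenvalues of $F^1$ exceed $\Lambda^{-C_0}/(2p)$.

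Thus, with probability at least $1-C\beta$, all but $C\beta p$ eigenvalues of $F_\theta$ are at least $\Lambda^{-C}/p$. No constant so far depends on $A$. For $A$ large enough,

$$\mathbb E\operatorname{tr}\lambda(F_\theta+\lambda I)^{-1}\le C\beta p+\Lambda^{C-A}p\le\varepsilon p.\qquad∎$$

## C Proof of Lemma 1

**The size of $\kappa$.** Proposition 1(3) gives

$$(1-2\varepsilon)p\le\mathbb E[vs_1^2]=\mathbb E\operatorname{tr}(F_\theta R_\theta)^2\le p.\tag{10}$$

Since $v\le1/4$, we have $\kappa\le p/4$. We also have $\mathbb E[s_1^2\mid\theta,x]\le\|\nabla f_\theta\|^2/\lambda$.

Let $v_0=\exp(-(\log\Lambda)^{2/3})$. By Proposition 1(1), $\mathbb P(v<v_0)$ is smaller than every fixed power of $1/\Lambda$. So the event $\{v<v_0\}$ contributes $o(p)$ to (10). Hence $\kappa\ge v_0p/2=p\Lambda^{-o(1)}$.

**Freezing the test function.** Write $\theta=\sqrt{1-\tau^2}\,U+\tau\zeta$ as in Proposition 1, with $\eta=(\varepsilon\delta)^4$ and $\tau=\eta^8$. The condition $n\ge n_0$ gives $\sqrt{p/n}\le\varepsilon\delta\tau$.

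Let $G_\theta:\mathbb R^p\to L^2(x)$ be the map $\alpha\mapsto\nabla f_\theta^\top\alpha$, and let $J_\theta=\sqrt{v_\theta}\,G_\theta$. Then $F_\theta=J_\theta^*J_\theta$. For $d\in\{0,1\}$, put

$$T_\theta=v_\theta^dG_\theta,\qquad\tilde T=\mathbf 1\{v_U\ge\eta\}\,v_U^dG_U,\qquad V=\mathbf 1\{v_U\ge\eta\}\,v_U^dR_U\nabla f_U,\qquad\Xi=J_U-J_\theta .$$

Both $v$ and $\sqrt v$ are bounded Lipschitz functions of $f$. So Proposition 1 and (5) give

$$\mathbb E\|\Xi\|_F^2+\mathbb E\|\nabla\mu_\theta-\nabla\mu_U\|^2\le C\eta^2,\qquad\mathbb E\|T_\theta-\tilde T\|_F^2\le C\sqrt\eta .$$

Given $\theta$ and $U$, the vector $\bar g=\frac1n\sum_ig_\theta(z_i)$ has mean zero and covariance $F_\theta/n$. Hence

$$n\,\mathbb E(v^d\bar s_n-V^\top\bar g)^2=\mathbb E\|(T_\theta R_\theta-\tilde TR_U)J_\theta^*\|_F^2 .$$

By the resolvent identity, the operator on the right equals

$$(T_\theta-\tilde T)R_\theta J_\theta^*+\tilde TR_U(J_U^*\Xi+\Xi^*J_\theta)R_\theta J_\theta^* .$$

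At both $\theta$ and $U$ we have $\|R^{1/2}J^*\|\le1$ and $\|R^{1/2}\|\le\lambda^{-1/2}$. We also have $\|\tilde TR_U^{1/2}\|\le\eta^{-1/2}$. Therefore

$$n\,\mathbb E(v^d\bar s_n-V^\top\bar g)^2\le C\lambda^{-1}(\sqrt\eta+\eta)\le C\varepsilon^2p.\tag{11}$$

**Integration by parts.** Condition on $U$, all inputs and the seed. The joint density of $\theta$ and the labels has logarithmic gradient $n\bar g-\zeta/\tau$ in $\theta$. For fixed labels, neither $q_{\mathcal D}$ nor $V$ depends on $\theta$. The remaining functions are locally Lipschitz with polynomially growing gradients, and the density has Gaussian decay. Integrating by parts in $\theta$ gives

$$n\,\mathbb E[e\,V^\top\bar g]=\mathbb E[V^\top\nabla\mu_\theta]+\tau^{-1}\mathbb E[e\,V^\top\zeta].$$

Since $\zeta$ is independent of $V$, we have $\mathbb E(V^\top\zeta)^2=\mathbb E\|V\|^2\le C\lambda^{-2}$. The last term is therefore at most $C\|e\|_2\,p/(\tau\delta)\le C\varepsilon\|e\|_2\sqrt{pn}$ in absolute value.

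In the first term, replace $\nabla\mu_\theta$ by $\nabla\mu_U$ and drop the indicator. This costs at most $C\sqrt\eta/\lambda\le C\varepsilon p$. Since $U$ has the law of $\theta$, what remains is $\mathbb E[v^{d+1}\nabla f_\theta^\top R_\theta\nabla f_\theta]$.

- For $d=0$, this is $\mathbb E\operatorname{tr}F_\theta R_\theta=p+O(\varepsilon p)$.
- For $d=1$, it differs from $\kappa=\mathbb E[v^2\nabla f_\theta^\top R_\theta F_\theta R_\theta\nabla f_\theta]$ by at most $\lambda\,\mathbb E\operatorname{tr}F_\theta R_\theta^2\le\varepsilon p$.

Together with (11), this proves (2). It also proves

$$\Big|\mathbb E[e\bar s_n]-\frac pn\Big|\le C\varepsilon\Big(\frac pn+\|e\|_2\sqrt{\frac pn}\Big).\tag{12}$$

**From correlation to test loss.** Let $\bar v=\min(\frac14,\,v+|e|)$. For every real $s$,

$$\begin{aligned}\mathrm{KL}(\mu\|q)=\int_\mu^q\frac{t-\mu}{t(1-t)}\,dt\ \ge\ \frac{e^2}{2\bar v}&=se-\frac{\bar vs^2}2+\frac{(e-\bar vs)^2}{2\bar v}\\&\ge se-\frac{vs^2}2+(e-vs)^2-\frac52|e|s^2.\end{aligned}\tag{13}$$

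The last step uses $\bar v\le\frac14$ and $0\le\bar v-v\le|e|\le1$.

We apply (13) with $s=\bar s_n$, so we need its fourth moment. By Proposition 1(1), $|s_1|\le C/\lambda$ outside probability $e^{-cm}$. Thus

$$\mathbb Es_1^4\le C\lambda^{-2}\,\mathbb Es_1^2+C\lambda^{-4}e^{-cm}\le C\lambda^{-3}.$$

Given $(\theta,x)$, the $s_i$ are i.i.d. and centered. Hence

$$\mathbb E\bar s_n^4\le C(n\lambda)^{-2}+C(n\lambda)^{-3}\le C(n\lambda)^{-2},$$

and so $\mathbb E[|e|\bar s_n^2]\le C\varepsilon\|e\|_2\sqrt{p/n}$.

Take expectations in (13), and use (10) and (12):

$$\mathrm{Risk}_n(q)\ge\frac p{2n}+\|e-v\bar s_n\|_2^2-C\varepsilon\Big(\frac pn+\|e\|_2\sqrt{\frac pn}\Big).$$

Finally, $\|e\|_2\le\|e-v\bar s_n\|_2+\sqrt{p/n}$. The AM–GM inequality now gives (3). ∎

## D Proof of Lemma 2

By the chain rule, the sum equals the mutual information $I(\theta;z_1,\dots,z_N)$. Take $U$ as in Proposition 1, with $\tau^2=p/N$. Then

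$$I(\theta;z_1,\dots,z_N)\le I(\theta;U)+I(\theta;z_1,\dots,z_N\mid U)\le\frac p2\log\frac1{\tau^2}+N\,\mathbb E\,\mathrm{KL}(\mu_\theta\|\mu_U).$$

Since $\mathrm{KL}(\mu_\theta\|\mu_U)\le(f_\theta-f_U)^2/8$, the last term is at most $CN\tau^2=Cp$. ∎

## E Proofs of Theorems 1 and 2

### E.1 Reduction to the teacher and the population FIM

The pairs $(\hat\theta,\mathcal D)$ and $(\theta,\mathcal D)$ have the same law. Both are independent of $S$, the seeds and the test input. So the joint law of $(\Delta,\mathrm{IF})$ does not change if (1) is evaluated at the teacher $\theta$, and we do so from now on.

**Lemma 4.** Let $n\ge n_0$. Let $w$ be exchangeable and independent of $(\theta,\mathcal D,x)$, with $\|w-\mathbf 1\|$ deterministic. Put $\mathrm{IF}^*=\frac vn\sum_i(w_i-1)s_i$. Then

$$\mathbb E(\mathrm{IF}^*)^2=\frac{\kappa\|w-\mathbf 1\|^2}{n^2},\qquad\mathbb E(\mathrm{IF}-\mathrm{IF}^*)^2\le C\varepsilon^2\omega\,\mathbb E(\mathrm{IF}^*)^2 .$$

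*Proof.* The first identity holds because the $s_i$ are centered and independent given $(\theta,x)$.

Write $R=R_\theta$, $\hat F=F(\mathcal D,\theta)$ and $\hat R=(\hat F+\lambda I)^{-1}$. Given $\theta$ and the inputs, the vector $\frac1n\sum_i(w_i-1)g_\theta(z_i)$ has second moment $\|w-\mathbf 1\|^2\hat F/n^2$. Also $\hat F\preceq\hat R^{-1}$ and $\mathbb E_x\nabla\mu_\theta\nabla\mu_\theta^\top\preceq R^{-1}$. So the error is at most $\|w-\mathbf 1\|^2/n^2$ times

$$\mathbb E\operatorname{tr}\big[R^{-1}(\hat R-R)\hat R^{-1}(\hat R-R)\big]=\mathbb E\operatorname{tr}\big[(F_\theta-\hat F)\hat R\big].$$

The equality uses $\mathbb E[\hat R^{-1}\mid\theta]=R^{-1}$.

Let $\hat R_1\succeq\hat R$ be the resolvent with the first summand of $\hat F$ removed, and put $X=v_\theta(x_1)\nabla f_\theta(x_1)^\top\hat R_1\nabla f_\theta(x_1)$. Then $\mathbb E\operatorname{tr}F_\theta\hat R\le\mathbb EX$. By symmetry and the Sherman–Morrison formula, $\mathbb E\operatorname{tr}\hat F\hat R=\mathbb E[X/(1+X/n)]$. The difference is at most $\mathbb EX^2/n\le C/(n\lambda^2)\le C\varepsilon^2p$. ∎

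Now take $w=\frac nk\mathbf 1_S$, and let $\bar s_S$ be the average of the $s_i$ over $S$. Then

$$\mathrm{IF}^*=v(\bar s_S-\bar s_n),\qquad\mathbb E(\mathrm{IF}^*)^2=\kappa\Big(\frac1k-\frac1n\Big).$$

Let $e_S$ and $e_n$ be the errors of the two runs, so that $\Delta=e_S-e_n$. Averaging over $S$ gives $\mathbb E[e_n\mathrm{IF}^*]=0$. For $i\notin S$, the term $s_i$ is centered given $\theta,x,S,\mathcal D_S$ and the seed. Therefore

$$\mathbb E[\Delta\cdot\mathrm{IF}^*]=\Big(1-\frac kn\Big)\mathbb E[e_S\,v\bar s_S].$$

If $k\ge n_0$ and $\mathbb Ee_S^2\le C\Lambda^2p/k$, then (2) at sample size $k$ gives

$$\mathbb E[\Delta\cdot\mathrm{IF}^*]=\Big(\frac1k-\frac1n\Big)\big(\kappa+O(p\Lambda^{-3})\big).\tag{14}$$

### E.2 Proof of Theorem 1

Let $N=\lfloor p^{\log p}\rfloor$. Let $e_j$ be the error of the Bayesian network on $j$ samples, and put $M_j=\mathbb Ee_j^2$.

Posterior means form a martingale. Hence $M_j$ is non-increasing and $\mathbb E\Delta^2=M_k-M_n$. Pinsker's inequality and Lemma 2 give

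$$jM_j\le\sum_{i<j}M_i\le Cp\big(1+\log(j/p)\big)\qquad(j\ge p).\tag{15}$$

So (14) applies whenever $n_0\le k<n\le N$. With $\kappa'=\kappa-Cp\Lambda^{-3}$, it yields

$$\mathbb E(\Delta-\mathrm{IF}^*)^2\le M_k-M_n-\kappa'\Big(\frac1k-\frac1n\Big)=\sum_{j=k+1}^n\Theta_j,\tag{16}$$

where

$$\Theta_j=M_{j-1}-M_j-\frac{\kappa'}{j(j-1)} .$$

Taking $(k,n)=(j-1,j)$ in (16) shows that $\Theta_j\ge0$ for $n_0<j\le N$.

We next bound the total of these terms. By (2), (15) and (3),

$$M_j-\frac{\kappa'}j\le\mathbb E(e_j-v\bar s_j)^2+\frac{Cp}{\Lambda^3j}\le2\,\mathrm{Risk}_j(\bar\mu)-\frac pj+\frac{Cp}{\Lambda^3j}.$$

Sum this over $n_0<j\le N$. By Lemma 2 and $\log N\le\Lambda^2$, the total is at most

$$p\log\frac Np-p\log\frac N{n_0}+Cp\le Cp\log\Lambda .$$

Summation by parts and (15) now give

$$\sum_{j=n_0+1}^N(j-1)\Theta_j\le n_0M_{n_0}+\sum_{j=n_0+1}^N\Big(M_j-\frac{\kappa'}j\Big)\le Cp\log\Lambda.\tag{17}$$

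Let $n\in B_t$ with $n\ge2n_0$, and choose $k\in[n/2,n)$ with $\mathrm{Err}_{k,n}>t$. Since $t\ge1/\Lambda$, Lemma 4 implies

$$\mathbb E(\Delta-\mathrm{IF}^*)^2\ge\frac{t\kappa}3\Big(\frac1k-\frac1n\Big).$$

By (16),

$$\sum_{j=k+1}^n(j-1)\Theta_j\ge\frac{t\kappa}3\cdot\frac{n-k}n\ge\frac{t\kappa}6\sum_{j=k+1}^n\frac1j.\tag{18}$$

Select the largest such $n$ with its interval $(k,n]$. Then select the largest such $n$ not yet covered, and continue in this way. The selected intervals are disjoint, lie in $(n_0,N]$, and cover $B_t\cap[2n_0,N]$. Summing (18) over them and using (17) gives

$$\sum_{n\in B_t,\ n\ge2n_0}\frac1n\le\frac{C\omega\log\Lambda}t .$$

The integers in $[p,2n_0]$ add at most $C\log\Lambda$. ∎

### E.3 Proof of Theorem 2

(a) We have $\Delta-\mathrm{IF}^*=(e_S-v\bar s_S)-(e_n-v\bar s_n)$. Applying (3) at both sample sizes gives

$$\mathbb E(\Delta-\mathrm{IF}^*)^2\le\frac{2p}k(\gamma_k+\gamma_n+C\varepsilon).$$

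Divide by $\kappa(1/k-1/n)$ and apply Lemma 4.

(b) Here $\mathbb E\Delta^2\le4Bp/k$ and $\mathbb E(\mathrm{IF}^*)^2\ge\kappa/(2k)$. Hence $\|\Delta\|_2\le\sqrt{8\omega B}\,\|\mathrm{IF}^*\|_2$. By Lemma 4,

$$\big|\mathbb E[\Delta(\mathrm{IF}-\mathrm{IF}^*)]\big|\le C\varepsilon\omega\sqrt B\,\mathbb E(\mathrm{IF}^*)^2=o\big(\mathbb E(\mathrm{IF}^*)^2\big).$$

Both claims now follow from (14) and $\|\mathrm{IF}\|_2=(1+o(1))\|\mathrm{IF}^*\|_2$. ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1.** Apply Theorem 1 with $t=\Lambda^{-0.95}$. With probability $1-o(1)$, the sampled $n$ is at least $n_0$ and lies outside $B_t$.

Take $k=n-1$, and let $i$ be the deleted index. Then $\mathrm{IF}_i=\mathrm{IF}(\mathbf 1_S)$, and

$$\mathrm{IF}\big(\tfrac n{n-1}\mathbf 1_S\big)-\mathrm{IF}_i=\mathrm{IF}\big(\mathbf 1+\tfrac1{n-1}\mathbf 1_S\big).$$

By Lemma 4, the mean square of this difference is $O(1/n)\,\mathbb E\,\mathrm{IF}_i^2$. This proves the bound for a uniformly random $i$. Exchangeability gives it for each fixed $i$. ∎

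**Corollary 2.** In this proof constants may also depend on $K$. Let $\tilde\theta$ be the output on $j$ samples, where $p\le j\le p^K$. Comparison with the zero network gives $\|\tilde\theta\|\le p^C$. On this ball, $f$ is $p^C\|x\|$-Lipschitz in the weights.

Choose a net of the ball with at most $e^{Cp\Lambda}$ points and a sufficiently fine polynomial mesh. Let $\theta'$ be the net point nearest to $\tilde\theta$. Then $\mathbb E_x(\mu_{\theta'}-\mu_{\tilde\theta})^2\le1/j$. Outside probability $e^{-cm}$, comparison with the teacher gives

$$\sum_i\ell(z_i,\theta')\le\sum_i\ell(z_i,\theta)+2p\Lambda .$$

For any fixed net point $\theta''$, the Hellinger affinity satisfies

$$\mathbb E\Big[\exp\Big(\tfrac12\sum_i\big(\ell(z_i,\theta)-\ell(z_i,\theta'')\big)\Big)\,\Big|\,\theta\Big]\le\exp\Big(-\tfrac j2\,\mathbb E_x(\mu_{\theta''}-\mu_\theta)^2\Big).$$

Markov's inequality and a union bound over the net give $\mathbb E_x(\mu_{\theta'}-\mu_\theta)^2\le Cp\Lambda/j$, outside a further event of probability $e^{-p}$. Hence $\mathbb E(\mu_{\tilde\theta}-\mu_\theta)^2\le Cp\Lambda/j$, and Theorem 2(b) applies with $B=C\Lambda$. ∎
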